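# FAILURE OF THE LAW OF LARGE NUMBERS FOR THE FIRST-FIT PACKING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ consist of the first $n$ terms of a sequence of independent, identically distributed item sizes. The optimum number $L_n^*$ of bins obeys a law of large numbers for every distribution. We show that the number $FF(L_n)$ of bins used by first-fit need not. There is a distribution on finitely many rational sizes for which, with probability 1, the ratio $FF(L_n)/L_n^*$ oscillates forever by at least a fixed positive amount. The ratio does not even converge in probability. For a second such distribution, $FF(L_n)$ has variance of order $n^2$. Both results follow from a simulation theorem: first-fit, fed with independent items, can be made to iterate any program of a certain kind on unbounded counters, with arbitrarily small average error.

## 1. Introduction

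In the bin packing problem, a list $L$ of numbers in $(0,1]$ is to be placed in bins of capacity 1. We write $L^*$ for the least possible number of bins, and $FF(L)$ for the number used by the following rule.

**ALGORITHM (First-fit).** Take the items in the order of the list. Put each into the lowest-indexed bin with enough room, opening a new bin if there is none.

Johnson, Demers, Ullman, Garey and Graham [9] proved that the asymptotic worst-case value of $FF(L)/L^*$ is $17/10$. They regarded average behavior as the harder subject, and their paper ends by asking what it is. They also suggested that the mechanisms at work in specially constructed lists should show up, to some degree, in random ones.

Later work has answered their question for particular distributions. The expected ratio of first-fit tends to 1 for sizes uniform on $[0,1]$ [2], [14], and for certain discrete uniform distributions [1], [6]. For some other discrete uniform distributions, the related best-fit rule wastes a linear amount of space [5]. Limit theorems for several heuristics, under conditions on the distribution, appear in [11], and Rhee [12] proves one for a modification of first-fit decreasing.

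A more basic question is whether first-fit always has a typical long-run ratio. The optimum is well behaved. If $L_n$ consists of the first $n$ terms of an i.i.d. sequence, then $L_n^*/n$ converges almost surely to a positive constant, by the subadditive ergodic theorem [10]. Also $\operatorname{Var}L_n^*=O(n)$, since changing one item changes $L_n^*$ by at most 1. We know of no earlier proof or counterexample for the corresponding general statements about first-fit. We show that both are false.

Call a distribution *discrete* if it has finitely many sizes and all sizes and probabilities are rational. Our main results are as follows.

(1) There are a discrete distribution and a $\gamma>0$ such that, almost surely, for all large $N$,
$$\max_{N\le n\le 200N}\frac{FF(L_n)}{L_n^*}-\min_{N\le n\le 200N}\frac{FF(L_n)}{L_n^*}\ \ge\ \gamma .$$

(2) There is a discrete distribution for which $\operatorname{Var}FF(L_n)=\Theta(n^2)$.

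Thus a simulation of first-fit need not settle down however long it runs, and two long runs need not agree. Both phenomena also occur for distributions with smooth densities. Our distributions have very many sizes, and $\gamma$ is very small. We do not decide whether the *mean* of $FF(L_n)/L_n^*$ always converges.

The oscillation in (1) is a discrete version of the outward spiral found by Bernard and El Kharroubi [3] for reflected paths in an orthant; see [4, §3]. Growing oscillations are also known in queueing networks [13], and Gamarnik [8] embedded counter machines in constrained random walks. In those settings the designer chooses the transitions or the routing. Here the rule is fixed, the order is random, and only the size distribution can be chosen. Our contribution is to show that this is enough.

In §2 we state the simulation theorem. In §3 we deduce (1) and (2), and in §4 we prove the simulation theorem.

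## 2. First-fit and counter programs

We rescale so that the sizes and the bin capacity are integers. A *type* is one of the sizes. Items of type $\alpha$ arrive in a Poisson process of rational rate $\lambda_\alpha$, independently for different types. In order of arrival they form an i.i.d. list with a discrete distribution.

As is well known, the first-fit packing can be produced one bin at a time: repeatedly put into the current bin *the earliest unpacked item that fits*, and pass to the next bin when no type fits. We always use this description.

Give each type a *clock* $t_\alpha$, initially 0. When an item with arrival time $t$ is placed, replace $t_\alpha$ by $\max(t_\alpha,t)$ for every type that fitted just before the placement. Induction on the placements gives three facts.

(i) The packed items of type $\alpha$ are exactly those arriving by time $t_\alpha$.

(ii) The clock of a smaller type is at least as late as that of a larger type.

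(iii) Given the placements so far, the unpacked items form independent Poisson processes on the intervals $(t_\alpha,\infty)$.

By a *slot* we mean the room remaining in a bin.

We begin with an example. Let the smallest sizes be $4,5,8,11,14$, and let the clocks of 4 and 5 be far ahead of the others, with that of 4 far ahead of that of 5. A long run of slots of room 11 takes items of size 11 until their clock catches up with that of size 8. From then on, some slots take an 8 instead. Slots of room 13 do the same, except that each 8 is now followed by a 5. The choice between rooms 11 and 13 therefore decides whether the meeting of two clocks moves a third. Our counters will be differences between consecutive clocks, and the following definition abstracts this operation.

Fix positive integers $s_1<\dots<s_d$, the *working sizes*, and put $s_{d+1}=\infty$. For $i<d$ and an integer $u$, call $(i,u)$ *admissible* if $0\le u<s_1$, if $s_{i+1}+u<s_{i+2}$, and if $r=s_{i+1}+u-s_i$ satisfies one of the following:

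- $r<s_1$, in which case $(i,u)$ has no target;
- $s_q\le r<\min(s_{q+1},s_q+s_1)$ for some $q<i$, in which case $q$ is the *target*.

The pair $(d,0)$ is also admissible and has no target.

The *clear* $(i,u)$ acts on $z\in\mathbb R^d$ as follows. Let $y=\max(-z_i,0)$. Add $y$ to $z_i$, subtract $y$ from $z_{i+1}$ if $i<d$, and add $y$ to $z_q$ if there is a target $q$.

A *program* is a finite sequence of admissible clears and translations by constant vectors. It must end with $(1,0),(2,0),\dots,(d,0)$ and contain no other occurrence of $(d,0)$. It defines a map $\Phi:\mathbb R_+^d\to\mathbb R_+^d$. Its *output* $g(z)$ is the value of $y$ in the last clear.

For $z\ge0$, induction on the instructions shows that every intermediate vector is within a constant of $z$. Hence
$$\Phi(z)-z\ \text{ and }\ g(z)\ \text{ are bounded and Lipschitz on }\mathbb R_+^d. \tag{2.1}$$
We write $|\cdot|$ for the $\ell^1$ norm.

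**THEOREM 2.1.** *For every program and every $0<\varepsilon<1/2$ there is a discrete distribution with the following properties. After finitely many bins, the first-fit packing divides into consecutive finite groups of bins, called cycles. The states $\xi_0,\xi_1,\dots$ at the beginnings of the cycles form a time-homogeneous Markov chain. Each state is either good or bad, and determines a vector in $\mathbb R_+^d$. With positive probability, $\xi_0$ is good and has vector 0.*

*Let $z^k$ be the vector of $\xi_k$, let $n_k$ be the position in the list of the item that opens cycle $k$, and put*
$$e_k=|z^{k+1}-\Phi(z^k)|+\mathbf 1\{\xi_k\text{ is bad}\},\qquad G_k=\sum_{j<k}g(z^j).$$

(A) *Almost surely $\limsup k^{-1}\sum_{j<k}e_j\le\varepsilon$. Moreover, there is an $R_0$ such that, starting from any good state, with probability at least $1/2$ we have $\sum_{j<k}e_j\le\varepsilon k+R_0$ for all $k$.*

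(B) *There are constants $\alpha$ and $\beta,\nu>0$ such that almost surely $n_{k+1}/n_k\to1$ and, for all large $k$,*
$$\Big|\frac{n_k}{\nu k}-1\Big|\le\varepsilon,\qquad \Big|\frac{FF(L_{n_k})}{n_k}-\alpha-\beta\frac{G_k}{k}\Big|\le\varepsilon\beta .$$

(C) *For each $v\in\mathbb R_+^d$ there is a $p(v)>0$ as follows. For every good state $\xi$ with vector $z$ there is a good state $\xi'$ with vector $z+v$ such that*
$$\Pr\nolimits_\xi(\mathcal A)\ge p(v)\Pr\nolimits_{\xi'}(\mathcal A)$$
*for every event $\mathcal A$ concerning $(z^k)$ that is unaffected by changing finitely many terms.*

## 3. Oscillation and large variance

The *oscillation* of a sequence on an interval is its maximum minus its minimum there. The results of this section are the following.

**THEOREM 3.1.** *There are a discrete distribution and a $\gamma>0$ such that, almost surely, both $FF(L_n)/n$ and $FF(L_n)/L_n^*$ have oscillation at least $\gamma$ on $[N,200N]$ for all large $N$. Neither sequence converges in probability, even to a random limit.*

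**THEOREM 3.2.** *There are a discrete distribution and constants $\alpha_1<\alpha_2$ such that each of the events*
$$\limsup FF(L_n)/n<\alpha_1,\qquad \liminf FF(L_n)/n>\alpha_2$$
*has positive probability. In particular, $\operatorname{Var}FF(L_n)=\Theta(n^2)$.*

Constants implied by $O(\cdot)$ in this section are absolute.

*Proof of Theorem 3.1.* Take $d=38$, with
$$(s_1,\dots,s_{11})=(4,5,8,11,14,17,20,35,50,53,56)$$
and $s_i=s_{i-1}+4$ for $12\le i\le38$. The following clears are admissible.

| $u$ | $i$ | $r$ | target |
|---|---|---|---|
| 0 | 1, …, 6, 9, 10 | 1 or 3 | none |
| 0 | 7, 8 | 15 | 5 |
| 0 | 11, …, 37 | 4 | 1 |
| 2 | 3, 4, 5, 6, 9, 10 | 5 | 2 |
| 2 | 7, 8 | 17 | 6 |

Consider this program.

1. Subtract $9,3,1$ from $z_1,z_5,z_{11}$, respectively.
2. Clear $(1,0),(2,0),(5,2),(11,0)$.
3. Clear $(3,2),(4,2)$, and then $(6,2),\dots,(10,2)$.
4. Subtract $26,31,7,1$ from $z_1,z_2,z_6,z_{12}$. Add $17,7$ to $z_5,z_{11}$.
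5. Clear $(6,0),\dots,(10,0)$, then $(2,0),(3,0),(4,0)$, then $(12,0),\dots,(37,0)$.
6. Clear $(1,0),\dots,(38,0)$.

Put $x=(z_1/9,\ z_5/3,\ z_{11})$, and let $S$ be the sum of the other 35 coordinates. With indices modulo 3, define
$$y_i=(1-x_i)^+,\qquad \Psi(x)_i=(x_i-1)^++3y_{i-1}=x_i-1+y_i+3y_{i-1}.$$

**CLAIM 3.1.1.** *For every $z\ge0$, the program replaces $S$ by at most $(S-1)^+$. If $S=0$, it replaces $x$ by $\Psi(x)$ and has output $1+y_3$.*

*Proof.* Put $p=9y_1$, $c=3y_2$ and $a=y_3$. Suppose first that $S=0$. After step 3,
$$z_1=9(x_1-1)^++a,\qquad z_5=3(x_2-1)^+-p,\qquad z_{11}=(x_3-1)^+-c,$$
$$z_2=2p+4c\le30,\qquad z_6=2c\le6,\qquad z_{12}=-a,$$
and the other coordinates vanish. The three runs of clears in step 5 therefore move the amounts $7-2c$, $31-2p-4c$ and $1+a$. Together, steps 4 and 5 change

- $z_1$ by $-26+26(1+a)=26a$;
- $z_5$ by $17+2(7-2c)-(31-2p-4c)=2p$;
- $z_{11}$ by $7-(7-2c)=2c$.

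This gives $\Psi(x)$. The only other nonzero coordinate is now $z_{38}=-(1+a)$, and step 6 clears it.

For general $z\ge0$, consider the blocks $\{2,3,4\}$, $\{6,\dots,10\}$ and $\{12,\dots,38\}$. Subtracting $b\ge0$ from the first coordinate of a nonnegative block, and then clearing the block in order, changes its sum from $\Sigma$ to $(\Sigma-b)^+$. The blocks gain only through targets in steps 2 and 3. These gains are at most $30$, $6$ and $0$, respectively, while step 4 subtracts $31$, $7$ and $1$. So each block sum falls by at least 1 or becomes 0. ∎

Now let $(z^k)$ be any sequence in $\mathbb R_+^{38}$ with $|z^{k+1}-\Phi(z^k)|\le e_k$. The claim gives $S^{k+1}\le S^k-\min(S^k,1)+e_k$, and hence
$$\sum_{j<k}\min(S^j,1)\le S^0+\sum_{j<k}e_j. \tag{3.1}$$
By (2.1), setting the other 35 coordinates to zero changes $\Phi(z)-z$ and $g(z)$ by $O(\min(S,1))$. With $Y_k=\sum_{j<k}y_3^j$ we obtain
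$$\sum_{j<k}|x^{j+1}-\Psi(x^j)|+|G_k-k-Y_k|=O\Big(S^0+\sum_{j<k}e_j\Big). \tag{3.2}$$

The map $\Psi$ is the discrete form of the example in [3]. We need its spiral to survive errors of small linear total.

**CLAIM 3.1.2.** *There is a $\delta>0$ with the following property. Let $R\ge1/\delta$. Let $x^k\in\mathbb R_+^3$ satisfy $\min_i x_i^0<1$, $\max_i x_i^0\ge R$, and*
$$\sum_{j<k}|x^{j+1}-\Psi(x^j)|\le\delta(k+R)\quad\text{for all }k.$$
*Then $Y_k/k$ has oscillation at least $1/5$ on $[N,100N]$ for all large $N$.*

*Proof.* Write $f_j=|x^{j+1}-\Psi(x^j)|$. A *phase of kind $i$* begins at a time $m$ with $x_i^m<1$. It ends at the first time $m'\ge m$ with $x_{i-1}^{m'}<1$, when a phase of kind $i-1$ begins. The first phase begins at time 0.

Let $m\le k\le m'$, and put $\Gamma=2\delta(k+R)\ge1+\sum_{j<k}f_j$. For $m\le j<k$ we have $y_{i-1}^j=0$, so
$$x_i^k+\sum_{m\le j<k}(1-y_i^j)\le\Gamma. \tag{3.3}$$
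Also $x_{i+1}^{j+1}\ge y_i^j-f_j$, and so $y_{i+1}^{j+1}\le1-y_i^j+f_j$. Thus
$$\sum_{m\le j<k}y_{i+1}^j\le2\Gamma. \tag{3.4}$$
Summing the recurrences for the other two coordinates gives
$$x_{i-1}^k=x_{i-1}^m-(k-m)+O(\Gamma),\qquad x_{i+1}^k=x_{i+1}^m+2(k-m)+O(\Gamma).$$
For small $\delta$ the phase is therefore finite, and its length is $x_{i-1}^m+O(\delta(m'+R))$.

Let the phases begin at $0=k_0\le k_1\le\cdots$, and put $T_r=k_{r+1}-k_r$. If phase $r$ is of kind $i$, the last estimates give
$$T_{r+1}=x_{i+1}^{k_r}+2T_r+O(\delta(k_{r+2}+R)).$$
For $r=0$, together with the formula for $T_0$, this shows that $k_2\ge R/2$ and $T_1\ge0.6k_2$ when $\delta$ is small. For $r\ge1$, the first term on the right is absorbed in the error, by (3.3) for the preceding phase. Hence
$$T_{r+1}=2T_r+O(\delta k_{r+1})\qquad(r\ge1).$$

The ratios $u_r=T_r/k_{r+1}$ thus satisfy $u_{r+1}=2u_r/(1+2u_r)+O(\delta)$. The map $u\mapsto2u/(1+2u)$ is a contraction of $[0.4,1]$ into its interior, with fixed point $1/2$. So for large $r$ we have $u_r=1/2+O(\delta)$ and $k_{r+1}/k_r=2+O(\delta)$.

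Let phase $r$ be of kind 3, with $r$ large. By (3.3), $Y_k/k\ge1/2-O(\delta)$ at $k=k_{r+1}$. During the next phase $Y$ grows by $O(\delta k_{r+2})$, by (3.4). During the phase after that it is constant. Hence $Y_k/k\le1/4+O(\delta)$ at $k=k_{r+3}$. For large $N$, the interval $[N,100N]$ contains five consecutive phase boundaries, and so contains such a pair. ∎

We now apply Theorem 2.1 to our program, with $\varepsilon$ sufficiently small. Let $\mathcal A$ be the event that the oscillation of $G_k/k$ on $[N,100N]$ has lower limit at least $1/6$ as $N\to\infty$. Since $g$ is bounded, $\mathcal A$ is unaffected by changing or deleting finitely many terms of $(z^k)$.

**CLAIM 3.1.3.** $\Pr(\mathcal A)=1$.

*Proof.* Call a state *ready* if it is good, $S\le1$ and $\min(x_2,x_3)<1$. By (A) and (3.1), the times at which the state is bad or $S>1$ almost surely have upper density $O(\varepsilon)$. Since $x_3^k\ge0$, (3.2) gives
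$$\sum_{j<k}(y_3^j+3y_2^j)\ge(1-O(\varepsilon))k$$
for large $k$. The times at which $\min(x_2,x_3)<1$ therefore have lower density at least $1/4-O(\varepsilon)$. So ready states occur infinitely often.

Take a ready state $\xi$, and use (C) to add $9R$ to $z_1$, where $R$ is a constant much larger than $(R_0+1)/\delta$. Start the chain from the resulting state. With probability at least $1/2$ the second bound in (A) holds. In that case (3.2) and Claim 3.1.2 show that $\mathcal A$ occurs. Thus $\Pr_\xi(\mathcal A)$ is bounded below by a positive constant over all ready states.

By the Markov property and Lévy's zero-one law, $\Pr_{\xi_k}(\mathcal A)\to\mathbf 1_{\mathcal A}$ almost surely. The limit cannot be 0. ∎

By (B), $FF(L_n)/n$ almost surely has oscillation at least $\beta/7$ on $[N,200N]$ for all large $N$. The assertion for $FF(L_n)/L_n^*$ follows because $L_n^*/n$ tends to a positive constant.

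Finally, for $m\le n$ we have
$$|FF(L_n)/n-FF(L_m)/m|\le(n-m)/n. \tag{3.5}$$
So the oscillation on $[N,200N]$ is determined to within $\gamma/2$ by a bounded number of terms. Convergence in probability would make their differences tend to 0 in probability, which is impossible. This proves Theorem 3.1. ∎

*Proof of Theorem 3.2.* Take the working sizes $4,5,8,11,14,18,22,26,30$. The clears $(3,2)$ and $(4,2)$ have target 2. The clears $(5,0),\dots,(8,0)$ have target 1, and the other clears $(i,0)$ have none. Use this program.

1. Subtract $2,1$ from $z_1,z_5$.
2. Clear $(1,0),(2,0),(5,0),(3,2),(4,2)$.
3. Subtract $3,5,1$ from $z_1,z_2,z_6$. Add 5 to $z_5$.
4. Clear $(2,0),(3,0),(4,0),(6,0),(7,0),(8,0)$.
5. Clear $(1,0),\dots,(9,0)$.

Put $x=(z_1/2,z_5)$ and $y_i=(1-x_i)^+$, and let $S$ be the sum of the other coordinates. The blocks $\{2,3,4\}$ and $\{6,\dots,9\}$ gain at most 4 and 0, while step 3 subtracts 5 and 1. So again $S$ is replaced by at most $(S-1)^+$.

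If $S=0$, step 4 moves $5-4y_1$ through the first block and $1+y_2$ through the second. The output is $1+y_2$, and $x$ becomes
$$\Psi(x)=\big((x_1-1)^++2y_2,\ (x_2-1)^++2y_1\big).$$
Thus (3.2) holds with $Y_k=\sum_{j<k}y_2^j$.

Apply Theorem 2.1 with $\varepsilon$ small. Start from a good state with $S=0$ and $x=(R,0)$, and suppose that the second bound in (A) holds. As long as $x_1\ge1$ we have $y_1=0$, and hence $\sum_{j<k}(1-y_2^j)=O(\varepsilon k+R_0)$. It follows that
$$x_1^k\ge R+k-O(\varepsilon k+R_0).$$
For large $R$, then, $x_1$ never falls below 1, and $\liminf G_k/k\ge2-O(\varepsilon)$. Symmetrically, from $x=(0,R)$ the coordinate $x_2$ never falls below 1, and $\limsup G_k/k\le1+O(\varepsilon)$.

With positive probability $\xi_0$ is good and has vector 0. By (C), both behaviors therefore have positive probability. By (B) and (3.5), we may take $\alpha_1=\alpha+4\beta/3$ and $\alpha_2=\alpha+5\beta/3$. The upper bound on the variance follows from $FF(L_n)\le n$. ∎

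**COROLLARY.** (a) *Theorems 3.1 and 3.2 also hold for some distributions with infinitely differentiable densities.*

(b) *There are fixed lists of $n$ items, with sizes from one finite set, on whose uniformly random reorderings $FF$ has variance $\Theta(n^2)$.*

*Proof.* (a) Let $B$ be the integer capacity. Reduce each item by an independent amount having a smooth density supported in $(0,1/(2B))$. A set of integer items of total size above $B$ has a subset of at most $B+1$ items of total size at least $B+1$. This subset still does not fit after the reduction. So exactly the same sets fit in a bin, and both $FF(L_n)$ and $L_n^*$ are unchanged.

(b) In Theorem 3.2, choose $n_0$ so that the events "$FF(L_n)<\alpha_1n$ for all $n\ge n_0$" and "$FF(L_n)>\alpha_2n$ for all $n\ge n_0$" both have positive probability. Condition on the multiset of the first $n$ items and on all later items. Then $L_n$ is in uniformly random order. By reverse martingale convergence and the Hewitt–Savage law, the two conditional probabilities converge almost surely to the unconditional ones. Hence the prefixes of almost every sequence have the required property. ∎

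## 4. Proof of the simulation theorem

The proof has two parts. We first show that a suitable sequence of slots makes the working items execute the program once. We then add further types which cause first-fit to produce nearly this sequence over and over.

There are five integer parameters $\Lambda,K,\theta,\kappa,M$, chosen in this order, each sufficiently large in terms of those before it. The working size $s_i$ has rate $K\Lambda^i$ and clock $t_i$. Put $D=s_d+s_1$.

For a reference time $\omega$, let $\tilde t_i=\max(t_i,\omega)$ and $\tilde t_{d+1}=\omega$, and define
$$Z(t,\omega)_i=\Lambda^i(\tilde t_i-\tilde t_{i+1}),\qquad \pi(t,\omega)=\frac1{s_d}\sum_{i=1}^d s_i\Lambda^i(\tilde t_i-t_i).$$
The vector $Z$ encodes the counters. The number $Ks_d\pi$ is the expected volume of unpacked working items arriving by time $\omega$. Both $Z$ and $\pi$ are Lipschitz, with constants depending only on $\Lambda$ and the program.

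**LEMMA 4.1.** *Let $\varepsilon'>0$. For sufficiently large $\Lambda$ there is a finite sequence of positive integer rooms $\rho_b<D$ and numbers $\mu_b>0$ with the following property. Start from clocks $t_1\ge\dots\ge t_d\ge\omega$. Pack working items alone into one arbitrary slot of room less than $D$, and then, for each $b$ in turn, into $(\mu_b+o(1))K$ slots of room $\rho_b$. If $t'$ denotes the final clocks and $z=Z(t,\omega)$, then*
$$|Z(t',\omega+1)-\Phi(z)|+|\pi(t',\omega+1)-g(z)|\le\varepsilon'$$
*with probability tending to 1 as $K\to\infty$, uniformly in $t$ and $\omega$. The slots may depend on the arrivals, with $o(1)$ understood in probability.*

*Proof.* The number of arrivals of type $i$ in $(t_i,t_i+x]$ is $K\Lambda^i(x+o(1))$, uniformly for $0\le x\le2$. This is the only probabilistic fact we use, and we suppress the resulting $o(1)$ terms. The first slot takes at most $D$ items and is negligible. We use two kinds of runs of slots.

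*Advancing $i$ by $x$* means supplying $xK\Lambda^i$ slots of room $s_i$. Suppose that $i=1$, or that $t_{i-1}$ exceeds $t_i+x$ by a margin independent of $K$. Then all these slots take type $i$, and the only effect is to increase $t_i$ by $x$.

For an admissible $(i,u)$ with $i<d$, a *shared run* of length $h$ consists of $hK\Lambda^{i+1}$ slots of room $s_{i+1}+u$. Suppose that the clocks of types smaller than $i$ exceed $t_{i+1}+h$ by a fixed margin. If there is a target $q$, suppose also that the clocks of types smaller than $q$ stay ahead of $t_q$ by a fixed margin. Then the slots take the earliest items of types $i$ and $i+1$. By admissibility, each item of type $i$ is followed by one of type $q$ if there is a target, and nothing else is placed. Equating the two final clocks when they meet, we find that $Ky'$ items of type $i$ are placed, where
$$y'=\frac{\Lambda}{\Lambda+1}\,\Lambda^i(t_{i+1}+h-t_i)^+ .$$
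The clocks $t_i$, $t_{i+1}$ and $t_q$ increase by
$$y'\Lambda^{-i},\qquad h-y'\Lambda^{-i-1},\qquad y'\Lambda^{-q}. \tag{4.1}$$

Let the program have $I$ instructions, and put $h=1/(2(I+d))$. Take $\omega=0$. We keep deterministic *nominal clocks* $c_i$, initially 0, and track
$$\hat z_i=\Lambda^i\big((t_i-c_i)-(t_{i+1}-c_{i+1})\big),\qquad\text{where } t_{d+1}-c_{d+1}=0.$$
Initially $\hat z=z$. For the rest of this proof, implied constants depend only on the program.

First, for $i=1,\dots,d-1$ in order, advance $i$ by $(d-i)h$, and increase $c_i$ equally. This leaves $\hat z$ unchanged and makes $c_i-c_{i+1}=h$ for $i<d$. Next execute every instruction except the last as follows, increasing all $c_i$ by $h$ after each one.

- For a translation by $v$, advance $i=1,\dots,d$ in order by $h+\sum_{j\ge i}v_j\Lambda^{-j}$. This adds $v$ to $\hat z$.
- For a clear $(i,u)$, supply its shared run of length $h$. Then advance each type other than $i+1$ by $h$, in increasing order. Here $y'=\frac{\Lambda}{\Lambda+1}\max(-\hat z_i,0)$. By (4.1), the effect on $\hat z$ is that of the clear, up to $O(y'/\Lambda)$.

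By induction, $\hat z$ stays within $O(1/\Lambda)$ of the vector computed by the program. In particular its coordinates are bounded below by a constant. Between instructions, consecutive clocks therefore differ by at least $h-O(1/\Lambda)$. For large $\Lambda$, every margin required above is at least $h/2$.

Only the last clear remains. At this point $\hat z_i\ge-O(1/\Lambda)$ for $i<d$, and all $c_i\le1/2$. Fix a small $\eta>0$. For $i=1,\dots,d$ in order, advance $i$ and increase $c_i$ equally until
$$c_i=1+\eta\sum_{i\le j<d}\Lambda^{-j}.$$
For large $\Lambda$ the final gaps are $\Lambda^{-i}(\hat z_i+\eta)\ge\Lambda^{-i}\eta/2$, so these advances also have positive margins.

We end with $t'_d=1+\Lambda^{-d}\hat z_d$ and, for large $\Lambda$, with $t'_{d-1}>1$. Taking maxima with 1 changes only $t'_d$, and performs the last clear up to $O(1/\Lambda)$. It also gives $\pi(t',1)=\max(-\hat z_d,0)$. The total error is $O(\eta+1/\Lambda)$. None of the run lengths depends on $t$, so the lemma follows. ∎

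**The remaining types.** Consider the following experiment. Items of two sizes $b<a$ come in the order of fair coin tosses. Independently, an infinite sequence of slots is drawn, each of room $b$ with probability $3/4$ and of room $a$ otherwise. Each slot in turn takes one item, the earliest remaining one that fits. Let $X$ be the number of slots of room $a$ that take a $b$.

Let $o_r$ be the number of rooms $b$ among the first $r-1$ slots. Let $Q$ be the largest $r$ such that the first $r+1$ items include more than $o_r$ of size $b$, with $Q=0$ if there is no such $r$. By Chernoff bounds, $Q$ has an exponential tail. Moreover,
$$\text{if slot $r$ has room $a$ and takes a $b$, then } r\le Q, \tag{4.2}$$
and this remains true if the first $a$ or the first $b$ is removed beforehand. Indeed, at least $o_r$ items $b$ and at most $r-o_r$ items $a$ are gone when slot $r$ is filled. So the $(o_r+1)$st $b$ precedes the $(r-o_r+1)$st $a$. In particular $X\le Q$, and $\chi=\mathbb EX$ is a positive finite constant.

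Form a sequence $w_1,\dots,w_J$ by writing down each $\rho_b$ of Lemma 4.1, in order, $\lfloor\mu_bK/\chi\rfloor$ times. Put
$$b_j=jD,\qquad a_j=jD+w_j,\qquad f=(J+1)D,\qquad B=Mf.$$
The bin capacity is $B$. The complete list of types is as follows, where $1\le j\le J$.

| name | size | rate |
|---|---|---|
| working items | $s_i$ | $K\Lambda^i$ |
| tokens of pair $j$ | $b_j$ and $a_j$ | $\kappa^j$ each |
| filler | $f$ | $M$ |
| ticks of pair $j$ | $B-b_j$ and $B-a_j$ | $3\theta^{J+1-j}$ and $\theta^{J+1-j}$ |

We take $M\ge3$ larger than the sum of all other rates. A tick cannot share a bin with a filler or another tick.

The intended behavior is this. One bin absorbs everything except ticks for about one unit of time. The ticks arriving meanwhile open the next bins. In these bins pair $j$ performs the experiment above, and leaves about $\chi$ slots of room $w_j$ to the working items. The tick rates make the pairs do so in the order $1,\dots,J$.

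**Cycles.** A cycle begins whenever a filler is placed in an empty bin. If that filler arrives at time $\tau$, then all clocks are at least $\tau$, and the filler and tick clocks equal $\tau$. The *state* is the vector of clocks minus $\tau$. We allow every vector consistent with these conditions and with (ii). By (iii), the states form a Markov chain. Define
$$z=Z(t,\tau+1),\qquad \pi=\pi(t,\tau+1),\qquad \ell=t_{b_1}-\tau.$$
All token clocks lie in $[\tau,\tau+\ell]$. The state is *good* if $\ell\le1/2$. If the first item of the list is a filler, then $\xi_0$ is good and has $z=0$.

Primes will denote values at the beginning of the next cycle. Put $\Delta=\tau'-\tau$. Let $V$ be the total capacity of the bins of the cycle, less the volume of their tokens, fillers and ticks. Finally put
$$W=K\sum_b\mu_b\rho_b,\qquad U=\frac{V-W\Delta}{Ks_d},$$
$$\zeta=|z'-\Phi(z)|+|\pi'-g(z)|+|U-\pi|+|\Delta-1|.$$

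The next lemma bounds the damage done by a cycle that goes wrong.

**LEMMA 4.2.** *Cycles are almost surely finite. There is a constant $C$, independent of $\kappa$, $M$ and the state, such that*
$$\mathbb E\zeta\le C,\qquad \mathbb E\zeta^2\le C,\qquad \mathbb E(\ell'-\ell)^2\le C,\qquad \mathbb E\big[\ell'-(\ell-\Delta)^+\big]\le C/\kappa .$$

*Proof.* The filler's clock is no later than that of any smaller type, and its rate exceeds their total rate. So each new bin is at least as likely to be opened by a filler as by a smaller item. Only finitely many ticks precede the next unpacked filler. Hence the cycle is finite, and the number $N_0$ of its bins not opened by ticks satisfies $\Pr(N_0>r)\le2^{-r}$. The same argument applies to the bins before the first cycle.

Each of these $N_0$ bins holds at most $M$ fillers, and the other bins hold none. So $\Delta$ is at most the time needed for $MN_0$ fillers to arrive, and has an exponential tail uniformly in $M$. All ticks of the cycle arrive in $(\tau,\tau+\Delta]$. Therefore every moment of the total number $N$ of bins is bounded independently of $\kappa$, $M$ and the state.

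Call a placement *early* if the room just before it is at least $f$, and *late* otherwise. An item placed early arrives by time $\tau'$, since the filler's clock is afterwards at least its arrival time. There are at most $fN$ late placements. By (iii), each placement increases $t_\alpha$ by an amount conditionally dominated by an exponential variable of rate $\lambda_\alpha$.

Thus $t'_\alpha-\max(t_\alpha,\tau')$ is nonnegative and is at most the sum of the increases at late placements. By the Minkowski and Cauchy–Schwarz inequalities,
$$\big\|t'_\alpha-\max(t_\alpha,\tau')\big\|_2\le\frac{24^{1/4}}{\lambda_\alpha}\sum_{r\ge1}\Pr(fN\ge r)^{1/4}=O(1/\lambda_\alpha).$$
For $\alpha=b_1$ this gives the assertions about $\ell$. For the working types it bounds the second moment of $z'-z$.

Finally, $V$ is at most $fN$ plus the volume of the initially unpacked working items arriving in $(\tau,\tau']$. The quantities $\pi$, $\pi'$, $g(z)$ and $\Phi(z)-z$ are bounded. The bounds on $\zeta$ follow. ∎

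**LEMMA 4.3.** *If $\Lambda$ is as in Lemma 4.1 and $K,\theta,\kappa,M$ are successively chosen large enough, then $\mathbb E\zeta\le3\varepsilon'$ from every good state, and $\Pr(\Delta\ge1/2)\ge1/2$ from every state.*

*Proof.* Until its room falls below $f$, the first bin takes all unpacked items other than ticks, in order of arrival. Let the last of these arrive at time $\tau+\sigma$. Fillers arrive at rate $M$, and $M$ of them would fill the bin. The other available items arriving by time $\tau+2$ have volume $o(M)$ in probability. Hence $\sigma\to1$ in probability as $M\to\infty$, uniformly over all states. Since $\Delta\ge\sigma$, the second assertion follows.

Now let the state be good. If $\sigma>1/2$, all token clocks at this moment equal $\tau+\sigma$, and the working clocks are $\max(t_i,\tau+\sigma)$. Let $n-1$ be the number of ticks arriving in $(\tau,\tau+\sigma]$. Call the cycle *regular* if the following hold for the items unpacked at this moment.

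(a) $|\sigma-1|\le1/K$.

(b) The first item to arrive after $\tau+\sigma$ is a filler, and it arrives within time $1/K$.

(c) For each $j$, the first $n$ items of size $b_j$ arrive within time $1/K$ of $\tau+\sigma$, and before every item of smaller size.

For fixed $K$ and $\theta$, the number $n$ is bounded in probability. The total rate of the sizes below $b_j$ is $O(\kappa^{j-1})$. Hence the probability of regularity tends to 1, uniformly over good states, as $\kappa$ and then $M$ are taken large.

Conditionally on the placements up to this moment, with $\sigma>1/2$, the unpacked ticks and tokens of the different pairs give independent copies of our experiment, by (iii). Denote their variables by $X_j$ and $Q_j$.

**CLAIM 4.3.1.** *In a regular cycle, $|\Delta-\sigma|\le1/K$. The working items placed after this moment go into one slot of room less than $D$, followed by slots of the rooms $w_j$. Slots $w_j$ arise only in the bins of the first $Q_j$ ticks of pair $j$. If all these ticks arrive by time $\tau+\sigma$, then pair $j$ gives exactly $X_j$ such slots, for every $j$ with at most one exception.*

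*Proof.* The $n-1$ ticks precede all other unpacked items, so they open the next $n-1$ bins. By (b), the bin after these begins the next cycle. There are thus $n$ slots to fill, counting the remainder of the first bin, and each has room less than $f$.

Consider a slot with room in $[jD,(j+1)D)$, where $j\ge1$. By (c) and induction on the slots, its first item is a token of pair $j$. The room left is less than $D$ and admits only working items. In a tick's bin the room left is 0, unless a slot $a_j$ takes a $b_j$, when it is $w_j$. The remainder of the first bin removes at most one token. The claim now follows from (4.2). ∎

**CLAIM 4.3.2.** *For $K$ and then $\theta$ large enough, $\mathbb E[\zeta;\ \text{regular}]\le2\varepsilon'$, uniformly in $\kappa$, $M$ and the good state.*

*Proof.* Fix $K$ and let $\theta\to\infty$. With probability tending to 1, for every $j$ the first $Q_j$ ticks of pair $j$ arrive before $\tau+1/2$ and before all ticks of later pairs. The slots $w_j$ then occur in order of $j$.

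As $K\to\infty$, we have $\max_jQ_j=o(K)$ in probability. By the law of large numbers for the $X_j$, the run of slots corresponding to $\rho_b$ has length $(\mu_b+o(1))K$. So Lemma 4.1 applies with $\omega=\tau+\sigma$.

The token placements do not affect which working items fill these slots. By (c), they alter the working clocks by at most $1/K$. Using (a), (b) and the Lipschitz bounds, we obtain
$$|z'-\Phi(z)|+|\pi'-g(z)|\le\varepsilon'+o(1)$$
in probability on the regular event.

The working items placed early in the first bin have volume $Ks_d(\pi+o(1))$. The later working slots have total room $W+o(K)$. These two amounts add up to $V$, so $U=\pi+o(1)$. Thus $\zeta\le\varepsilon'+o(1)$ in probability on the regular event.

To pass to expectations, note that at most $n^*=D(1+\sum_jQ_j)$ working items are placed late. So each working clock moves from $\max(t_i,\tau+\sigma)$ by at most $1/K$ plus the time needed for $n^*$ arrivals of its type. Also $V$ is at most $n^*$ plus the volume of the initially unpacked working items arriving by time $\tau+2$. Since $J=O(K)$ and the $Q_j$ have exponential tails, $\mathbb E[\zeta^2;\ \text{regular}]$ is bounded independently of $K,\theta,\kappa,M$. The claim follows. ∎

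With $K$ and $\theta$ fixed, Lemma 4.2 and the Cauchy–Schwarz inequality bound the contribution of irregular cycles by $(C\Pr(\text{irregular}))^{1/2}$. This is at most $\varepsilon'$ for large $\kappa$ and $M$. ∎

*Proof of Theorem 2.1.* Take $\varepsilon'$ sufficiently small in terms of $\varepsilon$ and the program. We index the quantities above by the cycle. By Lemmas 4.2 and 4.3,
$$\mathbb E[\zeta_k\mid\xi_k]\le3\varepsilon'+C\,\mathbf 1\{\xi_k\text{ bad}\},$$
$$\mathbb E[\ell_{k+1}-\ell_k\mid\xi_k]\le C/\kappa-\tfrac14\mathbf 1\{\xi_k\text{ bad}\}. \tag{4.3}$$
Put $A=4(C+1)$. Since $C$ does not depend on $\kappa$, we may assume $AC/\kappa\le\varepsilon'$. Then
$$\zeta_k+\mathbf 1\{\xi_k\text{ bad}\}+A(\ell_{k+1}-\ell_k)$$
has conditional mean at most $4\varepsilon'$ and uniformly bounded conditional variance. Hence
$$\sum_{j<k}\big(\zeta_j+\mathbf 1\{\xi_j\text{ bad}\}\big)\le A\ell_0+4\varepsilon'k+H_k, \tag{4.4}$$
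where $H_k$ is a martingale whose increments have variance at most some constant $C'$. Almost surely $H_k=o(k)$. By the Hájek–Rényi maximal inequality for martingales,
$$\Pr(H_k>\varepsilon'k+R\text{ for some }k)\le\sum_{k\ge1}\frac{C'}{(\varepsilon'k+R)^2},$$
which is at most $1/2$ for large $R$. This proves (A).

For (B), the second-moment bounds and the Borel–Cantelli lemma give $\Delta_k=o(k)$ and $\ell_{k+1}-\ell_k=o(k)$ almost surely. The martingale part of $\ell_k$ is also $o(k)$, and by (4.3) its drift is negative at bad states. Summing from the last good state before $k$, or from 0 if there is none, we obtain $\ell_k=o(k)$.

By (4.4), for all large $k$,
$$|\tau_k-k|\le5\varepsilon'k,\qquad \Big|\sum_{j<k}U_j-G_k\Big|\le5\varepsilon'k. \tag{4.5}$$
For the second inequality, compare $U_j$ with $\pi_j$, and $\pi_{j+1}$ with $g(z^j)$.

Let $\nu$ be the total arrival rate. Then $n_k/\tau_k\to\nu$, which gives the assertions about $n_k$. Let $v_0$ be the expected volume per unit time of tokens, fillers and ticks. At the beginning of cycle $k$ their clocks lie in $[\tau_k,\tau_k+\ell_k]$. By (i), their packed volume is therefore $v_0\tau_k+o(k)$.

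The bins used for $L_{n_k}$ are exactly the bins before cycle $k$ and the first bin of that cycle. Adding up their capacities gives
$$B\cdot FF(L_{n_k})=v_0\tau_k+\sum_{j<k}V_j+o(k)=(v_0+W)\tau_k+Ks_d\sum_{j<k}U_j+o(k).$$
Put $\alpha=(v_0+W)/(B\nu)$ and $\beta=Ks_d/(B\nu)$. Then
$$\frac{FF(L_{n_k})}{n_k}=\alpha+\frac{\beta}{\tau_k}\sum_{j<k}U_j+o(1).$$
Since $g$ is bounded by a constant depending only on the program, (4.5) gives (B).

For (C), obtain $\xi'$ from $\xi$ by replacing each working clock $t_i$ with
$$t_i^+=\max(t_i,\tau+1)+\sum_{j\ge i}v_j\Lambda^{-j}.$$
This state is good and has vector $z+v$. The probability that no item of type $i$ arrives in $(t_i,t_i^+]$, for any $i$, is at least
$$p(v)=\exp\Big(-(1+|v|)\sum_iK\Lambda^i\Big).$$
Conditionally on this event, the subsequent packing from $\xi$ has the same law as that from $\xi'$. Under the resulting coupling, the two sets of clocks agree as soon as $\tau_k\ge t_1^+$. The two sequences $(z^k)$ therefore differ in only finitely many terms. This proves (C) and completes the proof. ∎

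## 5. Concluding remarks

Theorem 2.1 gives a strong form of the suggestion in [9] that constructed lists leave their mark on random ones. Independent arrivals can force first-fit to work through nearly the same carefully ordered sequence of slots again and again. Several questions remain.

(i) Does $\mathbb E[FF(L_n)/L_n^*]$ always converge? The asymptotic expected ratio is defined in [7] as an upper limit. In Theorem 3.1 the timing of the oscillation is random, and our estimates do not exclude that averaging removes it. If the mean does converge there, the observed ratio does not converge to it in probability.

(ii) Do Theorems 3.1 and 3.2 hold for best-fit? Our proof depends on producing the packing one bin at a time, which best-fit does not allow.

(iii) How large can the difference between the upper and lower limits of $FF(L_n)/L_n^*$ be? By [9] it is at most $7/10$.

(iv) How few sizes suffice for oscillation, and can it occur for a discrete uniform distribution?
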